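# A short proof of the small-data contractivity of the Oseen iteration for optimal control of Navier-Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pošta and Roubíček proved that their Oseen-type iteration for optimal control of the steady Navier-Stokes equations is a contraction when the cost weights, the desired velocity and the admissible controls are small. We give a short proof of this theorem by freezing the control and rescaling. The weights then need only be bounded, provided that the admissible controls and the weighted desired velocity are small enough. Under the same conditions, the proof applies to conforming divergence-free discretizations with constants independent of the mesh.

**Key Words.** Steady incompressible flow, control constraints, Oseen linearization, small data, contraction mapping.

**AMS Subject Classification:** 49K20, 35Q30, 65N30, 76D55, 90C55.

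## 1 Introduction

Steering a viscous incompressible fluid towards a prescribed velocity leads to an optimization problem with a nonlinear state equation. For steady flows, numerical approximation was studied, e.g., by Gunzburger, Hou and Svobodny [5], second-order conditions by Tröltzsch and Wachsmuth [11], and stability of optimal controls by Roubíček and Tröltzsch [9].

Pošta and Roubíček [8] approximate such a problem by a sequence of linear-quadratic ones. They take the convecting velocity from the previous step and compensate for this by a linear term in the cost. Oseen-type iterations underlie the solvers of Heidel and Wathen [6] and of Leveque and Pearson [7]. In finite dimensions, Tran Dinh, Savorgnan and Diehl [10] analyzed methods with such a correction term, proving a local contraction estimate under strong regularity.

The problem treated in [8] is

$$
(\mathcal P)\quad
\begin{cases}
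\text{Minimize} & J(u,f):=\displaystyle\int_\Omega \frac\alpha2|u-u_d|^2+\frac\beta2|\operatorname{rot}u|^2+\frac12|f|^2\,dx\\[1mm]
\text{subject to} & (u\cdot\nabla)u-\nu\Delta u+\nabla p=f,\quad \operatorname{div}u=0,\\
& u|_{\partial\Omega}=0,\quad f\in\mathcal F_{\rm ad}.
\end{cases}
$$

Here $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain and $\nu>0$ is the viscosity. The main theorem of [8], Proposition 2.4 there, says that one step of the iteration is a contraction on a suitable set if $\alpha$, $\beta$, $u_d$ and $\mathcal F_{\rm ad}$ are small.

The proof in [8] is the only one known to us. It subtracts and tests two copies of the state equation and two copies of the adjoint equation, and regroups the convective terms. This produces two coupled inequalities, which are combined with a suitable weight. The smallness of $\alpha$ and $\beta$ is used to absorb the coupling.

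Our proof, in Section 2, needs none of these steps. For a frozen control, the new state and adjoint state are given by an explicit polynomial. After rescaling, this polynomial is evaluated on a fixed bounded set, so the scale of the data appears as a factor in the Lipschitz constant. Convexity transfers the estimate to the optimal control. The cost weights enter this last step with a favourable sign, so they need not be small. Section 3 applies the same argument to discretizations.

The tools are classical. The bounds (2.3) on the Oseen solution operator are those behind Picard's iteration, cf. [4]. Comparing two strongly monotone variational inequalities at a frozen argument is standard in sensitivity analysis, cf. Dafermos [2] and Alt and Kolumbán [1]. We also keep two steps of [8], namely adding the two variational inequalities and the a-priori bound that gives an invariant set.

We write $H:=L^2(\Omega;\mathbb R^n)$, with scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|_H$, and
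$$V:=\{v\in W^{1,2}_0(\Omega;\mathbb R^n);\ \operatorname{div}v=0\},\qquad \|v\|:=\|\nabla v\|_{L^2}.$$
Dual and operator norms are also denoted by $\|\cdot\|$, and $V^2$ carries the sum norm. Let $N_p$ be the norm of the embedding $W_0^{1,2}\subset L^p$. Each $f\in H$ acts on $V$ as the functional $(f,\cdot)$, whose norm is at most $N_2\|f\|_H$.

## 2 The iteration and its contractivity

Throughout, we assume
$$\alpha,\beta\ge0,\qquad u_d\in H,\qquad \mathcal F_{\rm ad}\subset H\ \text{ is nonempty, closed and convex.}\tag{2.1}$$
By Hölder's inequality and integration by parts, the form $b(a,u,v):=((a\cdot\nabla)u,v)$ satisfies on $V$
$$|b(a,u,v)|\le N_4^2\|a\|\,\|u\|\,\|v\|,\qquad b(a,v,v)=0.\tag{2.2}$$

Put $g:=\alpha u_d$. For $z=(\bar u,\bar w)\in V^2$, define $A_{\bar u},Q:V\to V^*$ and $K(z)\in V^*$ by
$$
\begin{aligned}
\langle A_{\bar u}u,v\rangle&:=\nu(\nabla u,\nabla v)+b(\bar u,u,v),\\
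\langle Qu,v\rangle&:=\alpha(u,v)+\beta(\operatorname{rot}u,\operatorname{rot}v),\\
\langle K(z),v\rangle&:=b(v,\bar u,\bar w).
\end{aligned}
$$
The operator $Q$ is symmetric and nonnegative, with $\|Q\|\le\alpha N_2^2+2\beta$. By (2.2) and the Lax-Milgram lemma, $S_{\bar u}:=A_{\bar u}^{-1}$ exists and
$$\|S_{\bar u}\|\le\frac1\nu,\qquad
\|S_{\bar u_1}-S_{\bar u_2}\|=\|S_{\bar u_1}(A_{\bar u_2}-A_{\bar u_1})S_{\bar u_2}\|\le\frac{N_4^2}{\nu^2}\|\bar u_1-\bar u_2\|.\tag{2.3}$$

Following [8], a pair $(u,f)\in V\times\mathcal F_{\rm ad}$ is called *critical* for $(\mathcal P)$ if, for some $w\in V$,
$$A_uu=f,\qquad A_u^*w=g-K(u,w)-Qu,\qquad (f-w,\tilde f-f)\ge0\quad\forall\tilde f\in\mathcal F_{\rm ad}.\tag{2.4}$$
Given the previous iterate $z=(\bar u,\bar w)$, the algorithm solves

$$
(\mathcal P_{LQ})\quad
\begin{cases}
\text{Minimize} & J(u,f)+b(u,\bar u,\bar w)\\
\text{subject to} & A_{\bar u}u=f,\quad u\in V,\quad f\in\mathcal F_{\rm ad}.
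\end{cases}
$$

For any control $f$, the state $U$ and the adjoint state $W$ of this problem are
$$
\begin{gathered}
\Phi(z,f)=\big(U(z,f),W(z,f)\big):=\varphi\big(S_{\bar u},\,g-K(z),\,f\big),\\
\text{where}\quad \varphi(S,\ell,f):=\big(Sf,\ S^*\ell-S^*QSf\big).
\end{gathered}\tag{2.5}
$$
Up to a constant, the cost as a function of $f$ is
$$j_z(f)=\tfrac12\|f\|_H^2+\tfrac12\langle QS_{\bar u}f,S_{\bar u}f\rangle-\langle g-K(z),S_{\bar u}f\rangle .$$
It is continuous and strongly convex, with gradient $f-W(z,f)$. Hence it has a unique minimizer $f=F(z)$ on $\mathcal F_{\rm ad}$, characterized by
$$(f-W(z,f),\tilde f-f)\ge0\qquad\forall\tilde f\in\mathcal F_{\rm ad}.\tag{2.6}$$
The nonnegativity of $Q$ also gives
$$\big(W(z,f_1)-W(z,f_2),f_1-f_2\big)=-\langle QS_{\bar u}(f_1-f_2),S_{\bar u}(f_1-f_2)\rangle\le0.\tag{2.7}$$
One step of the iteration is the mapping
$$M:V^2\to V^2,\qquad M(z):=\Phi(z,F(z)).$$

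**Proposition 2.1** *Let (2.1) hold. A triple $(u,w,f)\in V^2\times\mathcal F_{\rm ad}$ satisfies (2.4) if and only if $(u,w)$ is a fixed point of $M$ and $f=F(u,w)$.*

**Proof.** For $z=(u,w)$, the two equations in (2.4) say that $z=\Phi(z,f)$. The inequality is then (2.6). $\square$

We come to the main theorem. As in [8], it concerns the complete metric space
$$D:=\{(u,w)\in V^2;\ \|u\|\le\rho,\ \|w\|\le R_2\},\qquad \rho:=N_2R_1/\nu .$$

**Proposition 2.2** *For every $\Lambda>0$ there are positive constants $\kappa$, $L$ and $\varepsilon_0\le1/(2L)$, depending only on $\nu,N_2,N_4,\Lambda$, with the following property. Let (2.1) hold, let $0<\varepsilon\le\varepsilon_0$, and assume*
$$\alpha,\beta\le\Lambda,\qquad \alpha\|u_d\|_H\le\varepsilon,\qquad \|f\|_H\le R_1\le\varepsilon\quad\forall f\in\mathcal F_{\rm ad}.\tag{2.8}$$
*Then, for $R_2:=\kappa\varepsilon$, we have $M(D)\subset D$ and*
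$$\|M(z_1)-M(z_2)\|+\|F(z_1)-F(z_2)\|_H\le L\varepsilon\|z_1-z_2\|\qquad\forall z_1,z_2\in D.\tag{2.9}$$
*In particular, $M$ is a contraction on $D$.*

**Proof.** Put $\gamma:=\Lambda(N_2^2+2)\ge\|Q\|$ and $\kappa:=2N_2(\nu+\gamma)/\nu^2$. Take $\varepsilon_0\le\nu^2/(2N_2N_4^2)$, so that $N_4^2\rho\le\nu/2$. The letter $C$ denotes constants depending only on $\nu,N_2,N_4,\Lambda$.

*Invariance.* Let $(u,w)=M(\bar u,\bar w)$. Then $\|u\|\le\rho$ by (2.3). If $\|\bar u\|\le\rho$, then also
$$\nu\|w\|\le N_2\varepsilon+\gamma\rho+N_4^2\rho\|\bar w\|\le\tfrac\nu2\big(R_2+\|\bar w\|\big).\tag{2.10}$$
Thus $M(D)\subset D$.

*Scaling.* Since $\varphi$ is linear in the pair $(\ell,f)$,
$$\Phi(z,f)=\varepsilon\,\varphi\Big(S_{\bar u},\ \frac{g-K(z)}\varepsilon,\ \frac f\varepsilon\Big).$$
For $z\in D$ and $f\in\mathcal F_{\rm ad}$, all three arguments are bounded by $C$, and the first two are $C$-Lipschitz in $z$. For $S_{\bar u}$ this is (2.3). For $K(z)/\varepsilon$ it holds because $K$ is bounded and bilinear, and $\|z\|\le C\varepsilon$ on $D$. The polynomial $\varphi$ is Lipschitz on bounded sets, as one sees by changing one factor at a time in (2.5). Therefore, for $z_i\in D$ and $f_i\in\mathcal F_{\rm ad}$,
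$$\|\Phi(z_1,f_1)-\Phi(z_2,f_2)\|\le C\big(\varepsilon\|z_1-z_2\|+\|f_1-f_2\|_H\big).\tag{2.11}$$

*Convexity.* Now let $f_i=F(z_i)$. Add the inequalities (2.6) for $f_1$ and $f_2$, each tested by the other control. Then use (2.7), and finally (2.11) with both controls equal to $f_2$:
$$
\begin{aligned}
\|f_1-f_2\|_H^2&\le\big(W(z_1,f_1)-W(z_2,f_2),f_1-f_2\big)\\
&\le\big(W(z_1,f_2)-W(z_2,f_2),f_1-f_2\big)\le C\varepsilon\|z_1-z_2\|\,\|f_1-f_2\|_H .
\end{aligned}
$$
Hence $\|f_1-f_2\|_H\le C\varepsilon\|z_1-z_2\|$. Inserting this in (2.11) gives (2.9). It remains to decrease $\varepsilon_0$ so that $L\varepsilon_0\le1/2$. $\square$

Proposition 2.4 of [8] follows by taking $\Lambda=1$ and $\varepsilon=\varepsilon_0$, since (2.8) then holds whenever $\alpha,\beta\le1$, $\|u_d\|_H\le\varepsilon_0$ and $R_1\le\varepsilon_0$. The factor $L\varepsilon$ can be made arbitrarily small, so the sum norm may be replaced by any fixed equivalent norm on $V^2$.

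**Proposition 2.3** *Under the assumptions of Proposition 2.2, the system (2.4) has exactly one solution $(u^*,w^*,f^*)$. For every $z_0\in D$, the iterates $z_{k+1}=M(z_k)$ converge to $z^*:=(u^*,w^*)$ and $F(z_k)$ converges to $f^*$, with errors of order $(L\varepsilon)^k$.*

**Proof.** Every fixed point $(u,w)\in V^2$ of $M$ satisfies $\|u\|\le\rho$. By (2.10) with $\bar w=w$, it lies in $D$. Now apply Banach's theorem, (2.9) and Proposition 2.1. $\square$

**Remark 2.4** In the preprint version of [8], the correction term in $(\mathcal P_{LQ})$ is printed with a minus sign. The adjoint equation (2.9) of that paper, which defines $M$ and is used in the proof there, corresponds to our plus sign. The other sign gives the mapping $(\bar u,\bar w)\mapsto M(\bar u,-\bar w)$. This reflection is an isometry of $D$, so Proposition 2.2 holds for both signs.

**Remark 2.5** The contractivity extends to any closed convex $\mathcal F_{\rm ad}$ containing $0$, provided $\alpha u_d$ is small enough. This includes the unconstrained case used in the computations of [8]. Define $D$ with $R_1=\varepsilon$. For $z\in D$, the inequality $j_z(F(z))\le j_z(0)=0$ gives
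$$\|F(z)\|_H\le\frac{2N_2}\nu\|g-K(z)\|\le\frac{2N_2^2}{\nu}\,\alpha\|u_d\|_H+C\varepsilon^2 .$$
If $\varepsilon$ is small and $\alpha\|u_d\|_H\le\varepsilon\min\{1,\nu/(4N_2^2)\}$, the right-hand side is at most $\varepsilon$. Replacing $\mathcal F_{\rm ad}$ by $\mathcal F_{\rm ad}\cap\{\|f\|_H\le\varepsilon\}$ then leaves $M$ unchanged on $D$, and Proposition 2.2 applies. In this case we claim uniqueness of the fixed point only within $D$.

## 3 The iteration with a discretization

Let $V_h\subset V$ be finite-dimensional subspaces, and let $\mathcal F_{{\rm ad},h}\subset\mathcal F_{\rm ad}$ be nonempty, closed and convex. The discrete version of (2.4) seeks $u,w\in V_h$ and $f\in\mathcal F_{{\rm ad},h}$, with test functions taken from the same sets.

With $I_h:V_h\to V$ the inclusion, the Galerkin solution operator is
$$S_{\bar u,h}:=I_h(I_h^*A_{\bar u}I_h)^{-1}I_h^* .$$
Its adjoint is the Galerkin solution operator of $A_{\bar u}^*$. Replacing $S_{\bar u}$ and $\mathcal F_{\rm ad}$ by $S_{\bar u,h}$ and $\mathcal F_{{\rm ad},h}$ in (2.5)–(2.6) defines $\Phi_h=(U_h,W_h)$, $F_h$ and $M_h:V^2\to V_h^2$.

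**Proposition 3.1** *Under the assumptions of Proposition 2.2, $M_h$ maps $D$ into $D\cap V_h^2$, and $M_h$, $F_h$ satisfy (2.9) with the same constant. The fixed point $z_h$ of $M_h$ and the control $F_h(z_h)$ form the unique solution of the discrete version of (2.4).*

**Proof.** The operators $S_{\bar u,h}$ satisfy (2.3), and the estimates of Section 2 use no other property of $S_{\bar u}$. The proofs of Propositions 2.1–2.3 therefore apply unchanged. $\square$

Proposition 3.2 of [8] gives weak convergence of subsequences as $h\to0$. Remark 3.4 there asks whether every cluster point is the fixed point of $M$, and whether one can refine the discretization while iterating. Under the same assumptions, both answers are affirmative.

**Proposition 3.2** *Let the assumptions of Proposition 2.2 hold. Suppose that $V_h$ and $\mathcal F_{{\rm ad},h}$ increase as $h\searrow0$, and that their unions are weakly dense in $V$ and $\mathcal F_{\rm ad}$, respectively. Then $z_h\to z^*$ in $V^2$ and $F_h(z_h)\to f^*$ in $H$, both strongly. Moreover, if $y_0\in D$, $h_k\to0$ and $y_{k+1}=M_{h_k}(y_k)$, then $y_k\to z^*$ and $F_{h_k}(y_k)\to f^*$ strongly.*

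**Proof.** The unions are convex, so they are strongly dense by Mazur's theorem. By Céa's lemma, the Galerkin error for a bounded coercive form is at most a constant times the best-approximation error. Thus $S_{u^*,h}\to S_{u^*}$ and $S_{u^*,h}^*\to S_{u^*}^*$ pointwise on $V^*$. These operators are uniformly bounded, so
$$\Phi_h(z^*,k_h)\to\Phi(z^*,f^*)=z^*\qquad\text{whenever } k_h\to f^*\text{ in }H.\tag{3.1}$$

We compare the controls in the manner of Falk [3]. Choose $\tilde f_h\in\mathcal F_{{\rm ad},h}$ with $\tilde f_h\to f^*$, and put $f_h:=F_h(z^*)$, which is bounded by $R_1$. The discrete forms of (2.6) and (2.7), followed by (3.1), give
$$\|f_h-\tilde f_h\|_H^2\le\big(W_h(z^*,\tilde f_h)-\tilde f_h,\ f_h-\tilde f_h\big)=(w^*-f^*,f_h-f^*)+o(1).$$
The last scalar product is nonpositive by (2.4). Hence $f_h\to f^*$, and (3.1) yields
$$\eta_h:=\|M_h(z^*)-z^*\|+\|F_h(z^*)-f^*\|_H\to0 .$$
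By Proposition 3.1, every $z\in D$ satisfies
$$\|M_h(z)-z^*\|+\|F_h(z)-f^*\|_H\le\tfrac12\|z-z^*\|+\eta_h .\tag{3.2}$$
Taking $z=z_h$ bounds both errors by $2\eta_h$. Taking $z=y_k$ and $h=h_k$ shows that the finite number $e:=\limsup_k\|y_k-z^*\|$ satisfies $e\le e/2$. So $e=0$, and (3.2) gives the convergence of the controls as well. $\square$
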